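# An entropy formula for the sample size of variable selection in general index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many observations are needed to find the influential predictors when the link function is unknown? We determine the exact exponential rate. Consider a model with $q$ indices, normal predictors with unknown nonsingular covariance, a response with bounded fourth moment, and a regression function with a bounded Sobolev norm. Suppose that the sparsity, the reciprocal signal strength and $\log p$ are subexponential in $q$. Selecting every sufficiently important predictor and no redundant one then takes $\exp\{qh/2+o(q)\}$ observations, where $h$ is an explicit function of the ratio of roughness to signal strength. For independent predictors with a known, general marginal law, we obtain the same formula with the sparsity in place of $q$. There $h$ is the largest spectral entropy of a univariate correlation kernel of given roughness, and estimating the regression function has exactly twice the exponent of selection. Under constant noise variance the exponent can be strictly smaller. We determine it too, and attain it by combining a forward statistic with a marginal inverse screening statistic. The optimal procedures use exhaustive search in general.

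## 1. Introduction

Sharp sample size thresholds are a central part of the theory of variable selection in linear models. Much less is known when the predictors may interact in an unspecified way, which is the situation that model-free methods are designed for.

### 1.1. Variable selection without a model for the link

The general index model of Li (1991) is
$$
Y=F(\beta_1^T\mathbf X,\ldots,\beta_q^T\mathbf X,\varepsilon), \tag{1.1}
$$
where $\mathbf X\in\mathbb R^p$, the link $F$ is unknown and $\varepsilon$ is independent of $\mathbf X$. Jiang and Liu (2014) proposed to select variables in (1.1) without estimating $F$. Their procedure, SIRI, examines the law of the predictors given the response. It finds a pure interaction such as $X_1X_2$ because the spread of $X_1$ changes with $Y$. Their consistency theory assumes a normal inverse model and a detectability condition, and they close by suggesting that forward and inverse methods complement each other.

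This leaves three questions about the forward model. How complex can the link be before selection becomes impossible? How much is saved by not estimating the link? How much does inverse information add to what can be learned from the regression function? We answer each of them to first order in the exponent of the sample size, for Sobolev-type classes.

### 1.2. Introducing the entropy formula

Let the predictors be independent standard normal variables with distribution function $\Phi$, and consider
$$
Y=Z_1\cos\{2\pi\Phi(X_j)\}+Z_2\sin\{2\pi\Phi(X_j)\}+\varepsilon .
$$
Here $Z_1$ and $Z_2$ are independent draws of a Gaussian random function of $q-1$ other predictors. The predictor $X_j$ is important, yet the variance of $Y$ carries almost no trace of it. To find $X_j$, one needs pairs of observations at which the values of $Z_1$ and $Z_2$ are correlated. The difficulty is thus governed by the number of effective degrees of freedom that a smooth function with light tails can have.

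We show that this number is $e^{qh+o(q)}$, where
$$
h(\gamma)=\max\Bigl\{-\sum_a g_a\log g_a\Bigr\}.
$$
The maximum is over the eigenvalue sequences $(g_a)$ of univariate correlation kernels of roughness at most $\gamma$. The parameter $\gamma$ is the ratio of the roughness allowed per coordinate to the importance that must be detected. For normal predictors and first-order Sobolev smoothness,
$$
h(\gamma)=(m+1)\log(m+1)-m\log m,\qquad m=\sqrt{\gamma+1/4}-1/2. \tag{1.2}
$$
Under the moment and growth conditions of Theorem 3, selection in (1.1) is therefore possible up to $q\sim 2\log n/h(\gamma)$ indices, and not beyond.

For example, at $\gamma=6$ selection takes $(27/4)^{q/2+o(q)}$, or about $2.60^q$, observations. The square root of the number of Hermite polynomials of degree at most $\gamma q$ is about $4.20^q$. Counting basis functions thus gives the wrong exponent, by a factor that tends to two as $\gamma\to\infty$.

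### 1.3. Related work

The closest result is due to Comminges and Dalalyan (2012). They showed that nonparametric selection breaks down when the number of relevant variables reaches the order of $\log n$. They worked out constants for the white noise model and the trigonometric basis by counting lattice points, and extended part of their results to regression. Our smoothness class is modeled on theirs, and our formula gives the constant of their Corollary 3 in the periodic case. Beretta, Harms and Koch (2025) found the sample size of feature selection for noiseless Boolean functions of $k$ variables, which grows as $2^{k/2}$. To our knowledge, the exponent was not known for general marginal laws or for index models, nor was its dependence on constant noise variance.

Several ingredients come from elsewhere.

- The square-root gain of quadratic statistics is classical [Ingster and Suslina (2003); see also Kong and Valiant (2018)].
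- Screening with the squared response appears in Andoni et al. (2014) and Fan et al. (2016).
- The link between widths and covariance eigenvalues goes back to Ismagilov (1968).
- Our lower bounds use the typical subspace of Schumacher (1995).
- Maximizing entropy at a prescribed density is familiar from density functional theory [Mermin (1965)].

Section 2 defines the problem and the statistics. Section 3 states the results, Section 4 discusses computation, and Section 5 concludes. All proofs are in the Appendix.

## 2. Variable selection via forward and inverse statistics

### 2.1. The model

Until Section 3.4, the predictors $X_1,\ldots,X_p$ are independent with a known common law $\mu$ on $\mathbb R$. Fix an orthonormal basis $\phi_0=1,\phi_1,\ldots$ of $L^2(\mu)$ and weights $0=d_0<d_1\le d_2\le\cdots$. If the basis is finite, we read $d_k=\infty$ and $\phi_k=0$ past its end. The *roughness* of a univariate function is
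$$
\mathcal E(g)=\sum_k d_k\langle g,\phi_k\rangle^2 .
$$
For the standard normal law, the Hermite basis with $d_k=k$ gives $\mathcal E(g)=\int (g')^2d\mu$.

Write $f(\mathbf X)=\mathbb E(Y\mid\mathbf X)$. Let $\mathcal E_j(f)$ be the roughness of $f$ in $x_j$, averaged over the other predictors. The *importance* of $X_j$ is
$$
I_j(f)=\mathbb E\operatorname{Var}\{f(\mathbf X)\mid \mathbf X_{-j}\},
$$
and the set of relevant predictors is $\mathcal A=\{j:I_j(f)>0\}$.

**Definition 1** (Minimax sample sizes). Let $\mathcal P$ consist of the laws of $(\mathbf X,Y)$ with
$$
\mathbb EY^4\le1,\qquad |\mathcal A|\le s,\qquad \max_j\mathcal E_j(f)\le\gamma\tau .
$$
Each number below is the least $n$ at which some procedure succeeds with probability at least $3/4$ throughout the stated class. Procedures may use $s$, $\tau$ and $\gamma$.

- $n_{\rm sel}$: achieve $\{j:I_j(f)\ge\tau\}\subset\widehat{\mathcal A}\subset\mathcal A$ on $\mathcal P$.
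- $n_{\rm hom}$: achieve the same on the subclass where $\operatorname{Var}(Y\mid\mathbf X)$ is constant.
- $n_{\rm exact}$: achieve $\widehat{\mathcal A}=\mathcal A$ on the subclass where $I_j(f)\ge\tau$ for all $j\in\mathcal A$.
- $n_{\rm est}$: achieve $\|\hat f-f\|_2^2\le\tau$ on $\mathcal P$.

### 2.2. Correlation kernels and their entropy

By a *kernel* we mean a positive semidefinite trace-class operator $G=\sum_a g_a\,e_a\otimes e_a$ on $L^2(\mu)$, with orthonormal $e_a$. Put $G_{kl}=\langle\phi_k,G\phi_l\rangle$ and
$$
v_G(x)=\sum_a g_ae_a(x)^2,\qquad \mathcal E(G)=\sum_kd_kG_{kk},\qquad \iota(G)=\sum_{k\ge1}G_{kk}.
$$
For a centered random function with covariance $G$, these are its pointwise variance, expected roughness and expected importance.

A *state* is a kernel of trace one. Its von Neumann entropy is $S(G)=-\sum_ag_a\log g_a$. A state is *flat* if $v_G=1$ almost everywhere, that is, if it is a correlation kernel. We use the same terms on $L^2(\mu^s)$, where $\mathcal E_i(R)$ denotes the roughness of the partial trace of $R$ on coordinate $i$.

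**Definition 2** (Entropy and concealment).
$$
h(u)=\max\{S(G):G\text{ flat},\ \mathcal E(G)\le u\},
$$
$$
\kappa=\max\{\iota(G):G\text{ flat},\ \mathcal E(G)\le\gamma\,\iota(G)\}.
$$
Let $\mathcal E^\circ$ and $h^\circ$ be defined like $\mathcal E$ and $h$, with weights $(d_k-d_1)_+$ in place of $d_k$.

### 2.3. The two statistics

Fix $u>0$. Lemma 2 in the Appendix supplies an operator $0\preceq\Pi\preceq I$ on $L^2(\mu^s)$ of trace at most $e^{sh(u)+o(s)}$. It captures all but $\gamma\tau/u$ of the squared norm of every admissible function.

Let $c_1,c_2,\ldots$ enumerate the rationals, and put $\psi_r(x)=1\{x\le c_r\}-\mu(-\infty,c_r]$. Let $P$ be the projection on the span of $\phi_1,\ldots,\phi_s,\psi_1,\ldots,\psi_s$. For $|\mathcal C|\le s$ and $j\notin\mathcal C$, put $g=\mathbb E(Y\mid\mathbf X_{\mathcal C\cup\{j\}})$ and define
$$
D_{j|\mathcal C}=\langle g,(P\otimes\Pi)g\rangle,\qquad
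V_j=\max_{r\le s}\bigl|\mathbb E\{Y^2\psi_r(X_j)\}\bigr| .
$$
Here $P$ acts on $x_j$ and $\Pi$ on $\mathbf x_{\mathcal C}$. If $|\mathcal C|<s$, we pad $\mathcal C$ with simulated independent predictors.

The quantity $D_{j|\mathcal C}$ is a forward one, since it depends only on the regression function. The quantity $V_j$ is an inverse one. It compares the distribution function of $X_j$ given $Y$ with the marginal distribution function, using the weight $Y^2$.

Set $\eta=\tau^2/s$. We estimate both quantities to within $c_0\eta$, where $c_0$ is the absolute constant of Lemma 3, and use the following steps.

- *Forward step:* select $j$ if $\widehat D_{j|\mathcal C}>c_0\eta$ for some $\mathcal C$.
- *Inverse step* (used only under constant noise variance): also select $j$ if $\widehat V_j>c_0\eta$.

## 3. Theoretical results

Throughout, $\mu$, $\mathcal E$ and $\gamma$ are fixed.

**Condition 1.** We have $\sum_ke^{-bd_k}<\infty$ for every $b>0$, and some flat state $G_0$ satisfies $\mathcal E(G_0)<\gamma\,\iota(G_0)$.

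**Condition 2.** As $s\to\infty$, we have $p>s$, $\tau\le\iota(G_0)/256$ and $\log(1/\tau)+\log\log p=o(s)$.

Condition 1 implies $\gamma>d_1$. In the normal, periodic and categorical examples below it holds for every $\gamma>d_1$. If $\gamma<d_1$, no predictor can have importance $\tau$. Condition 2 allows $\tau$ to be fixed or to vanish, and allows $p$ to be much larger than $n$.

### 3.1. Selection and estimation under arbitrary noise

**Theorem 1.** *Under Conditions 1 and 2,*
$$
\frac{\log n_{\rm sel}}{s}\to\frac{h(\gamma)}2,\qquad \frac{\log n_{\rm est}}{s}\to h(\gamma).
$$
*If in addition $\phi_1\in L^4(\mu)$ and $s\tau\to0$, then*
$$
\frac{\log n_{\rm exact}}{s}\to\frac{h^\circ(\gamma-d_1)}2 .
$$

With a given sample size, selection can therefore handle twice as many relevant predictors as estimation.

The flatness constraint in $h$ has an inverse interpretation. Weight the law of the predictors by $f^2$. The moment bound keeps the relative entropy of the weighted law at $o(s)$, and this amount is shared among $s$ coordinates. Almost every relevant predictor must thus keep nearly its original law. Counting basis functions ignores this constraint.

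### 3.2. Selection under constant noise variance

**Theorem 2.** *Under Conditions 1 and 2,*
$$
\frac{\log n_{\rm hom}}{s}\to\frac{h(\kappa\gamma)}2 .
$$
*For every $u>\kappa\gamma$, the forward and inverse steps together succeed with probability tending to one from $e^{sh(u)/2+o(s)}$ observations.*

To escape the inverse step, a predictor of importance $\tau$ must be embedded in a component whose variance does not depend on it. That component has squared norm at least $\tau/\kappa$. Its roughness per unit of squared norm in each other coordinate is then at most $\kappa\gamma$.

By Theorem 1, any procedure that remains valid under heteroscedastic noise has exponent at least $h(\gamma)/2$. Whenever $h(\kappa\gamma)<h(\gamma)$, marginal inverse screening therefore saves an exponential factor. Theorem 2 also shows that no other use of the data can lower the exponent further. This is a precise form of the complementarity suggested by Jiang and Liu (2014).

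### 3.3. Evaluating the exponent

**Proposition 1.** *In cases (a)–(c), Condition 1 holds for every $\gamma>1$.*

*(a) If $\mu=N(0,1)$ and $\mathcal E(g)=\int(g')^2d\mu$, then $h$ is given by (1.2). Moreover, $\kappa=1$ for $\gamma\ge2\pi/\sqrt3$, and $\kappa\to0$ as $\gamma\downarrow1$.*

*(b) If $\mu$ is uniform on $[0,1]$ and the sine and cosine of frequency $k$ have weight $k^{2\beta}$ with $\beta>0$, then $\kappa=1$ and*
$$
h(u)=\min_{b>0}\Bigl\{bu+\log\sum_{k\in\mathbb Z}e^{-b|k|^{2\beta}}\Bigr\}.
$$

*(c) If $\mu$ has finite support of size at least two and $\mathcal E(g)=\operatorname{Var}_\mu(g)$, then $h(\gamma)$ and $h(\kappa\gamma)$ both equal the Shannon entropy of $\mu$.*

*(d) Let $\mu$ have a positive $C^1$ density on $\mathbb R$ with finite variance, finite Fisher information $\mathcal J$ and differential entropy $\operatorname{Ent}(\mu)$. If $\mathcal E(g)=\int(g')^2d\mu$ satisfies Condition 1, then*
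$$
\tfrac12\log\frac{eu}{2\pi}\ \le\ h(u)-\operatorname{Ent}(\mu)\ \le\ \tfrac12\log\frac{e(u+\mathcal J/4)}{2\pi}.
$$

In (a), the exponent of $n_{\rm sel}$ tends to $h(1)/2\approx0.54$ as $\gamma\downarrow1$, while that of $n_{\rm hom}$ tends to zero. In (b), the unconstrained entropy maximizer happens to be flat. This explains why counting basis functions gives the right answer there.

### 3.4. Index models with unknown covariance

We now let $\mathbf X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and nonsingular. No bounds on its eigenvalues are assumed. Suppose that (1.1) holds, that $B=(\beta_1,\ldots,\beta_q)$ has at most $s$ nonzero rows, and that $B^T\Sigma B=I_q$. Write $f(\mathbf x)=f_0(B^T\mathbf x)$ and assume
$$
\mathbb EY^4\le1,\qquad \mathbb E\|\nabla f_0(B^T\mathbf X)\|^2\le\gamma\tau q .
$$
A procedure succeeds if it selects every $j$ with $I_j(f)\ge\tau$ and no $j$ whose row of $B$ is zero. Let $n_{\rm ind}$ be the least $n$ at which this is possible with probability at least $3/4$ under all such laws.

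**Theorem 3.** *For every $\gamma>1$ there is $\tau_0>0$ with the following property. If $q\to\infty$, $q\le s<p$, $\tau\le\tau_0$ and*
$$
\log s+\log(1/\tau)+\log\log p=o(q),
$$
*then $q^{-1}\log n_{\rm ind}\to h(\gamma)/2$, with $h$ given by (1.2).*

The exponent depends on the number of indices and not on the number of relevant predictors. The lower bound already holds for known $\Sigma=I_p$, so unknown correlation has no first-order cost.

## 4. Implementation issues: stepwise search

The forward step searches over all sets of at most $s$ predictors. Some such search is unavoidable for statistical query algorithms over general links [Joshi, Misiakiewicz and Srebro (2024)]. It can be removed under a nonparametric version of the stepwise detectability of Jiang and Liu (2014).

**Corollary 1.** *Assume Conditions 1 and 2, fix $u>\gamma$, and consider a law in $\mathcal P$. Suppose that for every $\mathcal C\subsetneq\mathcal A$ some $j\in\mathcal A\setminus\mathcal C$ satisfies*
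$$
\|\mathbb E(Y\mid\mathbf X_{\mathcal C\cup\{j\}})-\mathbb E(Y\mid\mathbf X_{\mathcal C})\|_2^2\ge\tau .
$$
*Start from $\mathcal C=\varnothing$ and repeatedly add a predictor with $\widehat D_{j|\mathcal C}>c_0\eta$. With $e^{sh(u)/2+o(s)}$ observations and probability tending to one, this returns $\mathcal A$ after evaluating at most $(s+1)p$ statistics.*

The operator $\Pi$ depends on neither $p$ nor the data. We prove its existence by a minimax argument and do not claim that it is easy to compute.

## 5. Concluding remarks

For the classes studied here, the worst-case cost of variable selection reduces to a variational problem for univariate correlation kernels. The same problem gives the cost of estimation, and a second one measures the value of inverse information.

The results are first order in the exponent and do not give finite-sample guidance for small $s$. Importance is measured through the regression function, so predictors that act only on higher conditional moments need not be selected. Dependent predictors are covered only in the normal case. The exponent for unknown, dependent, nonnormal designs remains open.

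## Appendix: Proofs

We use three standard properties of $S$ [Wehrl (1978)]. It is concave. It is at most the Shannon entropy of the diagonal of the state in any orthonormal basis. It is subadditive: the entropy of a state on a tensor product is at most the sum of the entropies of its partial traces.

We write $Q$ for the projection on the mean-zero functions in $L^2(\mu)$, so that $\iota(G)=\operatorname{tr}(QG)$. If $M_\psi$ denotes multiplication by a bounded function $\psi$, then
$$
\int\psi\,v_G\,d\mu=\operatorname{tr}(GM_\psi). \tag{A.1}
$$
Thus $G\mapsto v_G$ is linear, order preserving and continuous from the trace norm to $L^1$. It sends partial traces to marginal densities.

### A.1. Three lemmas

Lemmas 1 and 2 use only that the weights start at zero, are nondecreasing and satisfy the summability in Condition 1. They therefore apply to $\mathcal E^\circ$ as well.

**Lemma 1.** *The set $\{G:\operatorname{tr}G\le a,\ \mathcal E(G)\le u\}$ is compact in trace norm, and $S$ is continuous on the states in it. The maxima in Definition 2 are attained, and $h$ is continuous on $(0,\infty)$. As $\delta\to0$,*
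$$
h_\delta(u):=\max\{S(G):G\text{ a state},\ \mathcal E(G)\le u,\ \|v_G-1\|_1\le\delta\}\to h(u).
$$

*Proof.* We have $\sum_{k\ge M}G_{kk}\le u/d_M$. Hence $G$ is approximated in trace norm by its leading $M\times M$ block, uniformly over the set. The set is closed by Fatou's lemma, so it is compact.

Order the eigenvalues as $g_0\ge g_1\ge\cdots$. They majorize the diagonal, so $\sum_ad_ag_a\le u$. The inequality $-g\log g\le bdg+e^{-bd}$ gives
$$
-\sum_{a\ge M}g_a\log g_a\le bu+\sum_{a\ge M}e^{-bd_a}.
$$
This is uniformly small if we first take $b$ small and then $M$ large. Each eigenvalue is continuous in $G$, so $S$ is continuous. Attainment and the limit of $h_\delta$ follow from compactness. Finally, $h$ is finite and concave, hence continuous on $(0,\infty)$. ∎

**Lemma 2.** *Fix $u>0$ and suppose that $\tau\le1$ and $\log(1/\tau)=o(s)$. Let $\mathcal R$ be the set of kernels $R$ on $L^2(\mu^s)$ with*
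$$
\|v_R\|_2\le1,\qquad\sum_{i=1}^s\mathcal E_i(R)\le\gamma\tau s .
$$
*There is a finite-rank operator $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le N=e^{sh(u)+o(s)}$ such that $\operatorname{tr}\{R(I-\Pi)\}\le\gamma\tau/u$ for all $R\in\mathcal R$.*

*Proof.* Put $t=\gamma\tau/u$. Every $R\in\mathcal R$ has trace at most one, so $\Pi=0$ works if $t\ge1$. Otherwise set
$$
\delta=2\sqrt{s^{-1}\log(1/t)},\qquad N=\lfloor e^{sh_\delta(u)}/t\rfloor+1 .
$$
By Lemma 1, $N$ has the stated order.

The set $\mathcal R$ is convex. It is compact by the argument of Lemma 1 in the tensor basis, since the constraint on $v_R$ is closed by Fatou's lemma. The finite-rank operators with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le N$ also form a convex set. The function $\operatorname{tr}\{R(I-\Pi)\}$ is affine in each argument and continuous in $R$. The minimax theorem of Fan (1953) therefore gives
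$$
\inf_\Pi\max_{R\in\mathcal R}\operatorname{tr}\{R(I-\Pi)\}=\max_{R\in\mathcal R}\operatorname{tr}R_{>N},
$$
where $R_{>N}$ is $R$ with its $N$ largest eigenvalues set to zero. It suffices to show that the right side is less than $t$.

Suppose that $\operatorname{tr}R_{>N}\ge t$, and put $\sigma=R_{>N}/\operatorname{tr}R_{>N}$. The eigenvalues of $\sigma$ are at most $1/(Nt)$, so $S(\sigma)\ge\log(Nt)$. Since $\sigma\preceq R/t$, we have $\sum_i\mathcal E_i(\sigma)\le us$ and, by Jensen's inequality,
$$
\int v_\sigma\log v_\sigma\,d\mu^s\le\log\int v_\sigma^2\,d\mu^s\le2\log(1/t).
$$

Let $\bar G$ be the average of the $s$ one-coordinate partial traces of $\sigma$. Then $\mathcal E(\bar G)\le u$. Relative entropy with respect to a product measure is superadditive over marginals, and it is convex. Hence
$$
\int v_{\bar G}\log v_{\bar G}\,d\mu\le2s^{-1}\log(1/t),
$$
and Pinsker's inequality gives $\|v_{\bar G}-1\|_1\le\delta$. Subadditivity and concavity of $S$ now give the contradiction
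$$
\log(Nt)\le S(\sigma)\le sS(\bar G)\le sh_\delta(u)<\log(Nt). \qquad ∎
$$

**Lemma 3.** *Let $\nu$ be a known probability measure, and let $0\preceq\Lambda\preceq I$ be a finite-rank operator on $L^2(\nu)$ with $\operatorname{tr}\Lambda\le N$, where $N\ge1$. Let $\mathbb EY^4\le1$, $g=\mathbb E(Y\mid X)$ and $0<\eta\le1/2$. Suppose that $X$ has a $\nu$-density $w\ge1-\eta^2$, and that $w\le1+\eta^2$ on a known set $\mathcal B$ with $\nu(\mathcal B^c)\le\eta^4$. Then*
$$
O\{\eta^{-4}\sqrt N\log(2/\delta)\}
$$
*observations suffice to estimate $\langle g,\Lambda g\rangle_\nu$ to within $c_0\eta$ with probability $1-\delta$. Here $c_0$ is an absolute constant.*

*Proof.* Let $\bar Y$ be $Y$ clipped to $[-1/\eta,1/\eta]$, so that $\mathbb E(Y-\bar Y)^2\le\eta^2$. Put $Z=\bar Y1_{\mathcal B}(X)$ and $\tilde g=w\,\mathbb E(Z\mid X)$. The errors due to $w$, to $\mathcal B^c$ and to clipping give
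$$
\|\tilde g-g\|_\nu\le\eta+\eta+\sqrt2\,\eta,\qquad \|g\|_\nu\le\sqrt2 .
$$
On a block of $n_0$ observations, average $Z_aZ_b\Lambda(X_a,X_b)$ over $a\ne b$, where $\Lambda(\cdot,\cdot)$ is the integral kernel of $\Lambda$. This $U$-statistic has mean $\langle\tilde g,\Lambda\tilde g\rangle_\nu=\langle g,\Lambda g\rangle_\nu+O(\eta)$. Because $w\le2$ on $\mathcal B$, its variance is
$$
O\bigl(\eta^{-2}\|\Lambda\tilde g\|_\nu^2/n_0+\eta^{-4}\operatorname{tr}(\Lambda^2)/n_0^2\bigr).
$$
This is at most $\eta^2/4$ when $n_0$ is a large multiple of $\eta^{-4}\sqrt N$. Apply Chebyshev's inequality and take the median over $O\{\log(2/\delta)\}$ blocks. ∎

### A.2. Upper bounds in Theorems 1 and 2, and proof of Corollary 1

There are at most $(p+1)^{s+1}$ pairs $(j,\mathcal C)$, and $\operatorname{tr}(P\otimes\Pi)\le2sN$. Apply Lemma 3 with $w=1$ to each pair. Estimate each $\mathbb E\{Y^2\psi_r(X_j)\}$ by a median of means, noting that $Y^2\psi_r(X_j)$ has variance at most one. By Condition 2, $e^{sh(u)/2+o(s)}$ observations make all errors at most $c_0\eta$ with probability tending to one. We work on this event.

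If $j\notin\mathcal A$, then $D_{j|\mathcal C}=0$ for every $\mathcal C$, because $P$ annihilates constants. Under constant noise variance we also have $V_j=0$. So $j$ is not selected.

Now let $g=\mathbb E(Y\mid\mathbf X_{\mathcal C\cup\{j\}})$ and suppose that $I_j(g)\ge\tau$. Conditional expectation deletes coefficients in the tensor basis, so $\mathcal E_i(g)\le\gamma\tau$ for all $i$. Also $\|g\|_4\le1$. Expand $g=\sum_k\phi_k(x_j)g_k(\mathbf x_{\mathcal C})$. The kernel $R=\sum_kg_k\otimes g_k$ has $v_R=\mathbb E(g^2\mid\mathbf X_{\mathcal C})$ and $\mathcal E_i(R)=\mathcal E_i(g)$, so it belongs to $\mathcal R$.

Define kernels on $L^2(\mu)$ by
$$
L_{kl}=\langle g_k,\Pi g_l\rangle,\qquad K_{kl}=\langle g_k,(I-\Pi)g_l\rangle .
$$
Then $D_{j|\mathcal C}=\operatorname{tr}(PL)$ and $v_{L+K}=\mathbb E(g^2\mid X_j)$. By Lemma 2 and the roughness bound,
$$
\operatorname{tr}K\le\frac{\gamma\tau}u,\qquad \mathcal E(K)\le\gamma\tau,\qquad \iota(L)+\iota(K)\ge\tau,\qquad \iota(L)\le D_{j|\mathcal C}+\frac{\gamma\tau}{d_{s+1}}. \tag{A.2}
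$$

*Arbitrary noise.* Let $u>\gamma$. Then (A.2) gives $D_{j|\mathcal C}\ge\{1-\gamma/u-o(1)\}\tau$, which exceeds $2c_0\eta$ for large $s$. Taking $\mathcal C=\mathcal A\setminus\{j\}$ shows that every $j$ with $I_j(f)\ge\tau$ is selected. Letting $u\downarrow\gamma$ proves the bound on $n_{\rm sel}$. The same conclusion for general $\mathcal C$ proves Corollary 1, since the squared norm displayed there equals $I_j(g)$.

*Exact recovery.* On this subclass, $\mathcal E_i^\circ(f)=\mathcal E_i(f)-d_1I_i(f)\le(\gamma-d_1)\tau$ for every $i$. Construct $\Pi$ from Lemma 2 with $\mathcal E^\circ$ and $\gamma-d_1$ in place of $\mathcal E$ and $\gamma$, and take $u>\gamma-d_1$. For $\mathcal C=\mathcal A\setminus\{j\}$ we get $\operatorname{tr}K\le(\gamma-d_1)\tau/u$, and the preceding argument applies.

*Constant noise variance.* Let $u>\kappa\gamma$ and $\mathcal C=\mathcal A\setminus\{j\}$, so that $g=f$. Suppose that for arbitrarily large $s$ there are a law and a predictor with $I_j(f)\ge\tau$ for which both $D_{j|\mathcal C}$ and $V_j$ are at most $2c_0\eta$. Then $\iota(L)=o(\tau)$ by (A.2).

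Fix $r$. For $s\ge r$, the function $\psi_r$ has mean zero, is bounded by one and lies in the range of $P$. Split $L$ into blocks along the constants and their orthogonal complement. By (A.1), the Cauchy–Schwarz inequality and $L_{00}\le1$,
$$
\Bigl|\int\psi_rv_L\,d\mu\Bigr|\le2|\langle1,L\psi_r\rangle|+\iota(L)\le2\sqrt{D_{j|\mathcal C}}+\iota(L)=o(\tau).
$$
Constant noise variance gives $|\int\psi_rv_{L+K}\,d\mu|\le V_j=o(\tau)$. Therefore $\int\psi_rv_K\,d\mu=o(\tau)$.

By (A.2) and Lemma 1, a subsequence of $K/\tau$ converges to a kernel $H$ with
$$
\operatorname{tr}H\le\gamma/u,\qquad\mathcal E(H)\le\gamma,\qquad\iota(H)\ge1 .
$$
Since $v_H$ integrates to zero against every $\psi_r$, it is constant. Thus $G=H/\operatorname{tr}H$ is flat, $\mathcal E(G)\le\gamma\,\iota(G)$ and $\iota(G)\ge u/\gamma>\kappa$. This contradicts Definition 2. Hence for large $s$ one of the two steps selects every predictor of importance at least $\tau$. Letting $u\downarrow\kappa\gamma$ proves the bound on $n_{\rm hom}$.

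*Estimation.* Let $u>\gamma$, and write $f_{\mathcal C}=\mathbb E(Y\mid\mathbf X_{\mathcal C})$ for $|\mathcal C|=s$. We have
$$
\|f-\Pi f_{\mathcal C}\|_2^2=\|f\|_2^2-\langle f_{\mathcal C},(2\Pi-\Pi^2)f_{\mathcal C}\rangle .
$$
For $\mathcal C\supset\mathcal A$, the left side is at most $\langle f,(I-\Pi)f\rangle\le\gamma\tau/u$, by Lemma 2 with $R=f\otimes f$. Choose $\widehat{\mathcal C}$ to maximize the estimate of the quadratic form given by Lemma 3. Then $\|f-\Pi f_{\widehat{\mathcal C}}\|_2^2\le\gamma\tau/u+O(\eta)$ with probability tending to one.

With $n\ge N\eta^{-5}$ fresh observations, put $\hat f=n^{-1}\sum_a\bar Y_a\Pi(\cdot,\mathbf X_{a,\widehat{\mathcal C}})$. As an estimator of $\Pi f_{\widehat{\mathcal C}}$, it has bias at most $\eta$ in norm and integrated variance at most $\eta^{-2}N/n\le\eta^3$. Hence $\|\hat f-f\|_2^2\le\tau$ with probability tending to one. Let $u\downarrow\gamma$. ∎

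### A.3. Lower bounds in Theorems 1 and 2

Fix a flat state $G$ with $\mathcal E(G)<\infty$ and $S(G)>0$. Fix also a kernel $H$ with $\mathcal E(H)<\infty$ such that $b=\|v_H\|_\infty$ satisfies $\tau b\le1/32$.

Let $\ell=s-1$ and $\delta>0$. Obtain $\rho$ from $G^{\otimes\ell}$ by keeping only the eigenvalues that are at most $e^{-\ell\{S(G)-\delta\}}$. The law of large numbers for $-\log g_a$, under the probabilities $g_a$, gives $\operatorname{tr}\rho\to1$. Since $\rho\preceq G^{\otimes\ell}$, we have $v_\rho\le1$.

For $J\in\{s,s+1\}$, draw $f$ as a centered Gaussian function of $(x_J,x_1,\ldots,x_\ell)$ with covariance $\Gamma=\tau H\otimes\rho$. Add centered normal noise of variance
$$
\sigma_J^2(\mathbf x)=\tfrac1{16}+\tau\{b-v_H(x_J)\}\,v_\rho(x_1,\ldots,x_\ell)\in\bigl[\tfrac1{16},\tfrac3{32}\bigr].
$$
The noise has $L^4$ norm below $0.41$. Its variance is constant whenever $v_H$ is constant.

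**Lemma 4.** *(i) With prior probability at least $0.95-o(1)$, we have $\|f\|_4\le1/2$ and, up to errors that are $o(\tau)$ uniformly in $i\le\ell$,*
$$
I_J(f)=\tau\iota(H),\quad\mathcal E_J(f)\le\tau\mathcal E(H),\quad I_i(f)=\tau\iota(G)\operatorname{tr}H,\quad\mathcal E_i(f)\le\tau\mathcal E(G)\operatorname{tr}H .
$$
*(ii) If $n\le e^{\ell\{S(G)-2\delta\}/2}$, the marginal laws of the sample under $J=s$ and $J=s+1$ have total variation distance tending to zero.*

*Proof.* (i) The prior mean of $\|f\|_4^4$ is $3\int v_\Gamma^2\le3/32^2$. Markov's inequality bounds the probability that $\|f\|_4>1/2$ by $48/1024<0.05$.

Each remaining quantity has the form $\|Wf\|_2^2$, where $W$ acts on one coordinate. Its mean is $\operatorname{tr}(W\Gamma W^*)$. The means satisfy the stated relations because $\rho\preceq G^{\otimes\ell}$ and $\operatorname{tr}\rho\to1$. The variance is $2\|W\Gamma W^*\|_{\rm HS}^2$. Since $\Gamma\preceq\tau H\otimes G^{\otimes\ell}$, this is $O\{\tau^2(\operatorname{tr}G^2)^{\ell-1}\}$, and $\operatorname{tr}G^2<1$ because $S(G)>0$. Chebyshev's inequality and a union bound over the $2s$ quantities complete the proof.

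(ii) Given the predictors, the response vector is centered normal with a covariance matrix $\Omega_J\succeq I/16$. Its diagonal entries are the values of $1/16+\tau b\,v_\rho$, which do not depend on $J$. Each off-diagonal entry has mean square
$$
\|\Gamma\|_{\rm HS}^2\le e^{-\ell\{S(G)-\delta\}} .
$$
Put $\Delta=\Omega_s-\Omega_{s+1}$. The sum of the two conditional Kullback–Leibler divergences is
$$
\tfrac12\operatorname{tr}(\Omega_s^{-1}\Delta\Omega_{s+1}^{-1}\Delta)\le128\|\Delta\|_F^2 .
$$
Its expectation is at most $512n^2\|\Gamma\|_{\rm HS}^2\le512e^{-\ell\delta}$. Apply Pinsker's inequality. ∎

Suppose now that
$$
\iota(H)>1,\qquad\mathcal E(H)<\gamma,\qquad u\operatorname{tr}H<\gamma, \tag{A.3}
$$
and let $G$ attain $h(u)$. If $h(u)=0$ there is nothing to prove. Otherwise, by Lemma 4(i), the law belongs to $\mathcal P$ and has $I_J(f)\ge\tau$ with prior probability at least $0.95-o(1)$.

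For large $s$, a successful procedure then selects $X_s$ with probability above $0.7$ when $J=s$, and with probability below $0.3$ when $J=s+1$. Lemma 4(ii) and $\delta\downarrow0$ show that its sample size satisfies $\liminf s^{-1}\log n\ge h(u)/2$. It remains to choose $H$.

*Arbitrary noise.* For $u<\gamma$, take $H=aQG_0Q/\iota(G_0)$ with $a\in(1,2)$ close to one. Then $\operatorname{tr}H=\iota(H)=a$, and Condition 1 gives (A.3). The kernel $QG_0Q$ is the covariance of a unit-variance process minus its $\mu$-average, so its pointwise variance is at most four. Hence $b\le8/\iota(G_0)$, and $\tau b\le1/32$ by Condition 2. Let $u\uparrow\gamma$.

*Constant noise variance.* Let $G_1$ attain $\kappa$, and let $G_2$ be a mixture of $G_1$ and $G_0$ with small positive weight on $G_0$. Then $G_2$ is flat, $\mathcal E(G_2)<\gamma\,\iota(G_2)$, and $\iota(G_2)$ is close to $\kappa$. Given $u<\kappa\gamma$, the kernel $H=aG_2/\iota(G_2)$ satisfies (A.3) if the weight is small and $a>1$ is close enough to one. Here $v_H$ is constant and at most $2/\iota(G_0)$. Let $u\uparrow\kappa\gamma$.

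*Exact recovery.* Let $0<u<\gamma-d_1$ and let $G$ attain $h^\circ(u)$. Take $H$ as for arbitrary noise, with $a(u+d_1)<\gamma$. Add to $f$ the known function
$$
(a\tau G_{00})^{1/2}\sum_{i\le\ell}\phi_1(x_i).
$$
Its $L^4$ norm is $O(\sqrt{s\tau})=o(1)$, and it does not affect Lemma 4(ii). The Gaussian part has mean zero in $x_J$, so the importances and roughnesses of the two parts add. Up to $o(\tau)$, for each $i\le\ell$,
$$
I_i=a\tau,\qquad\mathcal E_i\le a\tau\{\mathcal E(G)+d_1G_{00}\}=a\tau\{\mathcal E^\circ(G)+d_1\}<\gamma\tau .
$$
The law therefore lies in the exact recovery class, and the same testing argument applies. Let $u\uparrow\gamma-d_1$.

*Estimation.* Let $u<\gamma$, let $G$ attain $h(u)$, and take $H=a\,\phi_0\otimes\phi_0$ with $1<a<\min(2,\gamma/u)$. By Lemma 4(i), the law lies in $\mathcal P$ with prior probability at least $0.95-o(1)$.

The posterior of $f$ is Gaussian with covariance $\Gamma-\Gamma'$, where $0\preceq\Gamma'\preceq\Gamma$ and $\Gamma'$ has rank at most $n$. If $n\le e^{\ell\{S(G)-2\delta\}}$, then $\operatorname{tr}\Gamma'\le n\|\Gamma\|_{\rm op}=o(\tau)$. The squared distance from $f$ to its posterior mean thus has posterior mean $\{a-o(1)\}\tau$ and variance at most $2\|\Gamma\|_{\rm HS}^2=o(\tau^2)$.

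Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean [Anderson (1955)]. So every estimator has $\|\hat f-f\|_2^2\le\tau$ with probability $o(1)$. Let $\delta\downarrow0$ and $u\uparrow\gamma$. ∎

### A.4. Proof of Theorem 3 in Section 3.4

For the lower bound, use the construction of Section A.3 for arbitrary noise, with $q$ in place of $s$. Its laws satisfy (1.1) with $\Sigma=I_p$ and coordinate vectors as the columns of $B$. Condition 1 holds by Proposition 1(a).

For the upper bound, fix $u>\gamma$ and put $\eta=\tau^2/q$ and $\xi=\{\eta^4/(2s)\}^2$. Let $\Pi$ be given by Lemma 2 for $q$ standard normal coordinates.

*Step 1: a working design.* Consider sets $\mathcal W$ of $\min(2s,p)$ predictors. For normal data in dimension $d$, the sample covariance of $C(d+x)/\xi^2$ observations has relative error at most $\xi$ with probability $1-2e^{-x}$ [Davidson and Szarek (2001)]. Use a separate sample of size $O(s\xi^{-2}\log p)=e^{o(q)}$ and multiply its covariance by $1-\xi$. With probability tending to one, the result satisfies
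$$
(1-2\xi)\Sigma_{\mathcal W}\preceq\widehat\Sigma_{\mathcal W}\preceq\Sigma_{\mathcal W}\quad\text{for all }\mathcal W .
$$
Let $\nu_0=N(0,\Sigma_{\mathcal W})$, $\nu=N(0,\widehat\Sigma_{\mathcal W})$ and $\mathbf z=\widehat\Sigma_{\mathcal W}^{-1/2}\mathbf x_{\mathcal W}$. Comparing the two densities gives
$$
1-2s\xi\le\frac{d\nu_0}{d\nu}\le\exp(\xi\|\mathbf z\|^2). \tag{A.4}
$$
By Markov's inequality, Lemma 3 applies with $\mathcal B=\{\|\mathbf z\|^2\le\xi^{-1/2}\}$. The total variation distance between $\nu_0$ and $\nu$ is at most $2s\xi\le\eta^4$.

*Step 2: the procedure.* Take a $1/q$-net of the $q$-dimensional subspaces $E$ of $\mathbf z$-space, in the operator norm of their projections. It can be chosen with logarithmic size $O(s^2\log s)$. Let $\Pi_E$ be the operator on $L^2(\nu)$ that conditions on the projection of $\mathbf z$ on $E$ and then applies $\Pi$ in an orthonormal basis of $E$.

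For $\mathcal C\subset\mathcal W$ with $|\mathcal C|\le s$, put $Q_{\mathcal C}=I-\mathbb E_\nu(\cdot\mid\mathbf X_{\mathcal C})$. Use Lemma 3 to estimate
$$
\langle g,Q_{\mathcal C}\Pi_EQ_{\mathcal C}\,g\rangle_\nu,\qquad g=\mathbb E(Y\mid\mathbf X_{\mathcal W}). \tag{A.5}
$$
The number of triples $(\mathcal C,\mathcal W,E)$ has logarithm $e^{o(q)}$. Hence $e^{qh(u)/2+o(q)}$ observations make all errors at most $c_0\eta$ with probability tending to one.

Reject $\mathcal C$ if the estimate exceeds $c_0\eta$ for some $\mathcal W$ and $E$. Select $j$ if every $\mathcal C$ of size at most $s$ that omits $j$ is rejected.

If $\mathcal C$ is the row support of $B$, then $Q_{\mathcal C}g=0$, so $\mathcal C$ is not rejected. No predictor with a zero row is therefore selected.

*Step 3: power.* Let $I_j(f)\ge\tau$ and $j\notin\mathcal C$. Choose $\mathcal W$ to contain $\mathcal C$ and the row support of $B$, so that $g=f$. Put $e=Q_{\mathcal C}f$. Let $\bar f$ and $\bar a$ be $f$ and $f-e$ clipped to $[-1/\eta,1/\eta]$. Since $\bar a$ does not involve $x_j$,
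$$
\sqrt\tau\le\|f-\bar a\|_{\nu_0}\le\eta+\bigl(\|\bar f-\bar a\|_\nu^2+4\eta^2\bigr)^{1/2}\le\|e\|_\nu+3\eta .
$$

By (A.4) and $B^T\widehat\Sigma B\preceq I_q$,
$$
\int f^4d\nu\le1+o(1),\qquad\int\|\nabla_{\mathbf z}f\|^2d\nu\le\{1+o(1)\}\gamma\tau q .
$$
The gradient lies in a fixed $q$-dimensional subspace. Take $E$ in the net within $1/q$ of it, and let $f_E$ be the conditional mean of $f$ given the projection on $E$. The Gaussian Poincaré inequality in the directions orthogonal to $E$ gives $\|f-f_E\|_\nu^2=O(\tau/q)$. The function $f_E$ inherits the two displayed bounds, so Lemma 2 applies to it after scaling by $1-o(1)$. Therefore
$$
t:=\langle f,(I-\Pi_E)f\rangle_\nu\le\{\gamma/u+o(1)\}\tau .
$$
Apply the Cauchy–Schwarz inequality to the forms $\Pi_E$ and $I-\Pi_E$:
$$
\|e\|_\nu^2=\langle e,f\rangle_\nu\le\langle e,\Pi_Ee\rangle_\nu^{1/2}\|f\|_\nu+\|e\|_\nu\sqrt t .
$$
The quantity (A.5) equals $\langle e,\Pi_Ee\rangle_\nu$, so it is at least $\{(1-\sqrt{\gamma/u})^2-o(1)\}\tau^2$. This exceeds $2c_0\eta$ for large $q$. Every such $\mathcal C$ is thus rejected, and $j$ is selected. Let $u\downarrow\gamma$. ∎

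### A.5. Proof of Proposition 1 in Section 3.3

For (a) and (d), let $G_u$ have integral kernel $\exp\{-u(x-x')^2/2\}$. It is the covariance of $\sqrt2\cos(\zeta x+\theta)$, with $\zeta\sim N(0,u)$ and an independent uniform phase $\theta$. It is therefore flat, and $\mathcal E(G_u)=u$.

(a) Put $\omega=\sqrt{u+1/4}$ and $m=\omega-1/2$. By Mehler's formula [Rasmussen and Williams (2006), Section 4.3.1], the eigenvalues of $G_u$ are $m^k/(m+1)^{k+1}$ for $k\ge0$. This is the geometric law with mean $m$, whose entropy is $(m+1)\log(m+1)-m\log m$.

For the reverse inequality, multiply functions by the square root of the normal density. This turns the form $\mathcal E(g)+u\int x^2g^2d\mu$ into that of the operator $-d^2/dx^2+\omega^2x^2-1/2$, whose eigenvalues are $\omega(2k+1)-1/2$. Let $G$ be flat with $\mathcal E(G)\le u$, and let $(a_k)$ be its diagonal in the corresponding eigenbasis. Then
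$$
\sum_ka_k\{\omega(2k+1)-1/2\}=\mathcal E(G)+u\le2u,
$$
which says that $\sum_kka_k\le m$. The geometric law maximizes entropy under this constraint. This proves (1.2).

Since $\iota(G_u)=1-(1+2u)^{-1/2}\sim u$ as $u\to0$, Condition 1 holds for every $\gamma>1$. The kernel $\cos[2\pi\{\Phi(x)-\Phi(x')\}]$ is flat, with $\iota=1$ and roughness $2\pi/\sqrt3$. This gives $\kappa=1$ for $\gamma\ge2\pi/\sqrt3$.

If $\kappa$ did not tend to zero as $\gamma\downarrow1$, Lemma 1 would give a flat state with $\mathcal E(G)\le\iota(G)$ and $\iota(G)>0$. Then $G_{kk}=0$ for $k\ge2$, so $v_G$ is a quadratic polynomial with leading coefficient $G_{11}>0$. This contradicts flatness.

(b) The entropy of a state is at most that of its diagonal. Under the roughness constraint, the latter is maximized by probabilities proportional to $e^{-b|k|^{2\beta}}$, with the stated value. The diagonal state with these eigenvalues is flat, because the sine and cosine of each frequency have equal weight. The flat kernel $\cos\{2\pi(x-x')\}$ has $\mathcal E=\iota=1$, which gives Condition 1 and $\kappa=1$.

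(c) In the basis of normalized point indicators, the diagonal of a flat state is the probability vector of $\mu$. Its entropy is therefore at most that of $\mu$, with equality for the diagonal state $G_*$. Here $\mathcal E=\iota$, so $G_*$ verifies Condition 1 and $\mathcal E(G_*)\le\kappa\le\kappa\gamma\le\gamma$.

(d) Let $w$ be the density of $\mu$. It is bounded because $\mathcal J<\infty$. Multiplication by $\sqrt w$ identifies states on $L^2(\mu)$ with states on $L^2(\mathbb R)$.

Frank and Lieb (2012) proved that the entropy of such a state is at most the sum of the differential entropies of its position and angular frequency densities, minus $\log2\pi$. For a flat state, the position density is $w$. Flatness also gives $\sum_ag_ae_ae_a'=0$, so the frequency density has second moment
$$
\sum_ag_a\int\{(e_a\sqrt w)'\}^2dx=\mathcal E(G)+\mathcal J/4 .
$$
The normal law maximizes entropy at a given second moment, and the upper bound follows.

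For the lower bound, $G_u$ corresponds to $\sqrt w\,T\sqrt w$. Here $T$ is the Fourier multiplier $2\pi n_u$ and $n_u$ is the $N(0,u)$ density. The Kato–Seiler–Simon inequality [Simon (2005), Theorem 4.1] bounds the Schatten $r$-norm of $a(x)b(-i\,d/dx)$ by $(2\pi)^{-1/r}\|a\|_r\|b\|_r$ for $r\ge2$. For $\alpha>1$, it gives
$$
\operatorname{tr}G_u^\alpha\le(2\pi)^{\alpha-1}\int w^\alpha\int n_u^\alpha .
$$
Use $S(G_u)\ge-(\alpha-1)^{-1}\log\operatorname{tr}G_u^\alpha$ and let $\alpha\downarrow1$. This yields
$$
S(G_u)\ge\operatorname{Ent}(\mu)+\tfrac12\log(2\pi eu)-\log2\pi. \qquad ∎
$$
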